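# Constraint Classification: A One-Sample Proof of the Generalization Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a short, self-contained proof of the distribution independent bounds of Har-Peled, Roth and Zimak for linear sorting functions, with the original constants. The proof expands a product over the training examples and bounds each term by a conditional probability. It needs no VC-dimension, Sauer's lemma, symmetrization or Hoeffding's inequality. The additive and the relative bound come from a single application of Markov's inequality. The same expansion also gives a margin-based bound.

## 1 Introduction

Constraint classification, introduced by Har-Peled, Roth and Zimak [HRZ02], labels each example with a set of order constraints on $k$ classes. It includes winner-take-all, multilabel and ranking problems. The main theorem of [HRZ02] (Theorem 14, with its relative form, Theorem 15) bounds the true error of every linear sorting function over $\mathbb{R}^d$ in terms of its error on $m$ examples and the quantity $kd\log(2emk/d)$.

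The original proof is a reduction to Vapnik–Chervonenkis theory. It embeds the examples in $\mathbb{R}^{kd}$, uses the VC-dimension of hyperplanes and Sauer's lemma, and then appeals to the proofs of two theorems of Vapnik [Vap98]. Most of the work lies in the last step, which is usually done by symmetrization. One draws a second sample, replaces the true error by the error on that sample, swaps examples between the samples at random, and applies a tail bound.

For the relative bound, the replacement is delicate. The argument of Anthony and Shawe-Taylor [AS93] needs a lower bound on the probability that a binomial variable exceeds its mean [GM14]. The simplest proof we know with the required constants is that of Portier [Por26], who symmetrizes by Jensen's inequality instead. Csikós and Mustafa [CM22] give an elementary treatment of related bounds from Chernoff's inequality, with an unspecified constant.

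Our proof starts from the following observation. Suppose a hypothesis with true error $p$ is correct on the whole sample. If we redraw the examples at a set $A$ of positions, then with probability $p^{|A|}$ it errs exactly on $A$. These probabilities sum to $(1+p)^m$. But redrawing does not change the distribution of the sample. So even if each $A$ may use its own hypothesis, the sum is on average at most the number of error patterns on $m$ examples. Hence $(1+p)^m$ is rarely much larger than that number.

Section 2 fixes notation. Section 3.1 counts the patterns, extends the observation to hypotheses that make training errors, and proves the main theorem. Section 3.2 compares the proof with earlier ones, and Section 3.3 applies the observation to margins.

## 2 Learning Problems

Fix integers $k\ge2$ and $d,m\ge1$, and write $[m]=\{1,\dots,m\}$. Logarithms are natural unless a base is shown. An *example* is a pair $z=(x,y)$, where $x\in\mathbb{R}^d$ and $y$ is a partial order on $[k]$, given as a set of pairs $(i,j)$ called *constraints*. The sample $P=(z_1,\dots,z_m)$ is drawn i.i.d. from an arbitrary distribution $\mathcal D$ on examples.

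**Definition 1 (Linear Sorting Function)** Weights $w=(w_1,\dots,w_k)$, with $w_i\in\mathbb{R}^d$, define a function $h$ that maps $x$ to the list of the classes in decreasing order of $w_i\cdot x$. In a tie, the smaller index comes first. The class of all such functions is $\mathcal H$. The *prediction vector* of $h$ is $(h(x_1),\dots,h(x_m))$.

**Definition 2 (Error)** The function $h$ *errs* on $(x,y)$ if $j$ precedes $i$ in $h(x)$ for some $(i,j)\in y$. Let $\ell_t(h)$ be $1$ if $h$ errs on $z_t$, and $0$ otherwise. The true and empirical errors are
$$\mathrm{err}(h)=\Pr_{z\sim\mathcal D}[h\text{ errs on }z],\qquad \mathrm{err}(P,h)=\frac1m\sum_{t=1}^m\ell_t(h).$$

**Definition 3 (Error Set)** For $A\subseteq J\subseteq[m]$, we call $A$ an *error set on $J$* if $A=\{t\in J\mid \ell_t(h)=1\}$ for some $h\in\mathcal H$.

This is a measurable event. For fixed labels it is a projection of a finite Boolean combination of closed subsets of a Euclidean space, and so is $\sigma$-compact. The same applies to the events in Section 3.3.

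## 3 Generalization Bounds

### 3.1 Growth Function-Based Bounds

Throughout this subsection we assume $2mk\ge d$. This condition is implicit in [HRZ02] and cannot be dropped (see Observation 5). Set
$$a=2mk/d\ge1,\qquad n=(k-1)d,\qquad N=(ea)^n.$$

**Counting Prediction Vectors.** We describe each prediction vector by at most $n$ comparisons. This is the idea of sample compression [LW86], used for multiclass linear predictors in [DS14]. The geometric step is the standard fact that a minimal face of a polyhedron is an affine subspace [Sch86], whose proof we include.

**Lemma 1.** *Any $m$ points have at most $N$ prediction vectors. In particular, there are at most $N$ error sets on each $J\subseteq[m]$.*

*Proof.* Subtracting $w_k$ from all the weight vectors does not change $h$, so we take $w_k=0$ and regard weights as points of $\mathbb{R}^n$. Fix $h$. For each triple $(t,i,j)$ such that $i$ precedes $j$ in $h(x_t)$, impose on $v\in\mathbb{R}^n$ the inequality
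$$(v_i-v_j)\cdot x_t\ \ge\ \begin{cases}0&\text{if } i<j,\\ 1&\text{if } i>j.\end{cases}$$
A large multiple of the weights of $h$ solves this system, and every solution has the same prediction vector as $h$.

Take a solution $v$ with as many tight inequalities as possible, and let $F$ be the affine subspace defined by the corresponding equations. Every point of $F$ is a solution. Otherwise, on a segment from $v$ to a non-solution in $F$, the last solution would have an additional tight inequality.

At most $n$ of the equations suffice to define $F$. Their triples determine the prediction vector: solve these equations and sort with any solution. There are $L=mk(k-1)\le an$ possible triples, so the number of prediction vectors is at most
$$\sum_{s\le n}\binom Ls\le a^n\Big(1+\frac1a\Big)^L\le(ea)^n.\qquad\square$$

**From Error Sets to True Error.** The next lemma takes the place of symmetrization.

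**Lemma 2.** *For each $J\subseteq[m]$ there is a function $T_J\ge0$ of the sample, with $\mathbf E[T_J]\le N$, such that for every sample and every $h\in\mathcal H$,*
$$\prod_{t\in J}\big(1+\mathrm{err}(h)-\ell_t(h)\big)\le T_J.$$

*Proof.* Define
$$T_J=\sum_{A\subseteq J}\Pr\big[A\text{ is an error set on }J\ \big|\ (z_t)_{t\notin A}\big],$$
where each probability is computed by redrawing the examples indexed by $A$ and keeping the others. Then $\mathbf E[T_J]$ is the expected number of error sets on $J$, which is at most $N$ by Lemma 1.

Now fix a sample and any $h$. The term for $A$ is at least the probability that this particular $h$ errs on all the redrawn examples and is correct on $J\setminus A$. Therefore
$$T_J\ge\sum_{A\subseteq J}\mathrm{err}(h)^{|A|}\prod_{t\in J\setminus A}\big(1-\ell_t(h)\big)=\prod_{t\in J}\big(\mathrm{err}(h)+1-\ell_t(h)\big).\qquad\square$$

Inequalities (2) and (3) below are Theorems 14 and 15 of [HRZ02], except that the former has an additional $1/m$ on its right side.

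**Theorem 4.** *Let $0<\delta<1$ and $B=kd\log(2emk/d)+\log(4/\delta)$. With probability at least $1-\delta/4$, every $h\in\mathcal H$ satisfies*
$$\mathrm{err}(h)\le\mathrm{err}(P,h)+\sqrt{\frac{4B\,\mathrm{err}(h)}m},\tag{1}$$
*and consequently both*
$$\mathrm{err}(h)\le\mathrm{err}(P,h)+\sqrt{\frac{4B}m},\tag{2}$$
$$\mathrm{err}(h)\le\mathrm{err}(P,h)+\frac{2B}m\left(1+\sqrt{1+\frac{m\,\mathrm{err}(P,h)}B}\right).\tag{3}$$

*Proof.* Let $T=\sum_{J\subseteq[m]}T_J\big/\binom m{|J|}$. Since $m+1\le da\le(ea)^d$,
$$\mathbf E[T]\le(m+1)N\le(ea)^{kd}.$$
By Markov's inequality, $T\le e^B$ with probability at least $1-\delta/4$. Fix a sample for which this holds.

Take any $h$, and write $p=\mathrm{err}(h)$, $q=\mathrm{err}(P,h)$ and $\ell_t=\ell_t(h)$. We may assume $p>q$. Put $\lambda=(p-q)/(2p)\in(0,\frac12]$. Expanding the factors $(1-\lambda)+\lambda(1+p-\ell_t)$ gives
$$\prod_{t=1}^m\big(1+\lambda(p-\ell_t)\big)=\sum_{J\subseteq[m]}\lambda^{|J|}(1-\lambda)^{m-|J|}\prod_{t\in J}(1+p-\ell_t)\ \le\ T,\tag{4}$$
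by Lemma 2 and because $\binom ms\lambda^s(1-\lambda)^{m-s}\le1$ for every $s$.

Take logarithms in (4). We have $\log(1+u)\ge u-u^2$ for $u\ge-\frac12$, and
$$\frac1m\sum_{t=1}^m(p-\ell_t)^2=p-(p-q)(1-p)-pq\le p.$$
Hence
$$\frac Bm\ \ge\ \lambda(p-q)-\lambda^2p\ =\ \frac{(p-q)^2}{4p},$$
which is (1). Since $p\le1$, (2) follows. Finally, with $b=B/m$, the difference $r=p-q$ satisfies $r^2\le4b(r+q)$. Thus $r\le2b\big(1+\sqrt{1+q/b}\big)$, which is (3). $\square$

This completes the proof of the main theorem. The sample size bounds of [HRZ02, Corollary 1] follow from it.

**Corollary 1.** *Let $0<\varepsilon,\delta<1$ and $m_0(\eta)=\frac8\eta\big(kd\log\frac{16ek^2}\eta+\log\frac4\delta\big)$. Each of the following holds with probability at least $1-\delta$. If $m\ge m_0(\varepsilon^2)$, then $|\mathrm{err}(h)-\mathrm{err}(P,h)|<\varepsilon$ for all $h\in\mathcal H$. If $m\ge m_0(\varepsilon)$, then $\mathrm{err}(h)<\varepsilon$ for all $h\in\mathcal H$ with $\mathrm{err}(P,h)=0$.*

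*Proof.* In both cases $2mk\ge d$. Apply $\log u<\log u_0+u/u_0$ with $u=2emk/d$ and $u_0=16ek^2/\eta$. This gives $4B/m<\eta$ whenever $m\ge m_0(\eta)$. The second claim now follows from (3), and one side of the first from (2). For the other side, repeat the proofs of Lemma 2 and Theorem 4 with "errs" and "is correct" exchanged. $\square$

**Observation 5** The proof in [HRZ02] applies Sauer's lemma under the condition $2m(k-1)^2\ge kd$, which implies our assumption $2mk\ge d$. With no such condition, the bounds are false.

To see this, take $k=2$ and $d=\lfloor4em\rfloor$, so that $0<B\le2+\log(4/\delta)$. Let $x$ be standard Gaussian, and let $y$ be an independent, uniformly random order of the two classes. Every $h$ has true error $1/2$. The sample points are almost surely linearly independent, so some $h$ has empirical error $0$. For this $h$, the right sides of (2) and (3) tend to $0$ as $m$ grows.

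### 3.2 Comparison to Symmetrization

Table 1 lists what each route to (2) and (3) requires once its citations are unfolded.

| Step | [HRZ02] with the classical proofs | [HRZ02] with [Por26] | Section 3.1 |
|---|---|---|---|
| Counting | VC-dimension of hyperplanes, Sauer's lemma | the same | tight inequalities |
| Reaching the true error | second sample, binomial estimate | second sample, convexity lemma, Jensen's inequality | expansion of a product |
| Bounding the probability | random swaps, Hoeffding's inequality | random swaps, sub-Gaussian bound, Markov's inequality | Markov's inequality |
| Treated separately | additive and relative bounds | zero empirical error, small deviations | nothing |

**Table 1.** Ingredients of three proofs of the main theorem.

Even for (2) alone, the usual short proofs use a second sample, random signs and a sub-Gaussian estimate. Here fresh examples appear only inside the conditional probabilities that define $T_J$, and patterns are counted on just $m$ points.

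Two parts of the argument have close relatives. For hypotheses with no training error, Portier [Por26] weights each pattern by $2$ raised to the number of errors on the second sample, and averages over swaps. This is a two-sample counterpart of that case of Lemma 2.

Also, the product in (4) is the wealth of a gambler who bets a fixed fraction $\lambda$. Such products, and quadratic lower bounds on their logarithms, are standard in concentration by betting [WR24, JJKO23]. Paying a factor $m+1$ to handle all $\lambda$ at once is familiar from universal portfolios [Cov91]. The step we have not seen elsewhere is Lemma 2, which bounds the product for a whole class by the number of its error sets.

### 3.3 Margin-Based Generalization Bounds

This subsection is not needed for the main theorem. It shows that the same observation handles the margin setting of [HRZ02]. Only the count changes, and for that we use the perceptron, following the idea of Zhang [Zha02].

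We need Novikoff's theorem [Nov62]. Suppose finitely many vectors $u$ of norm at most $\rho$ carry signs $s_u$, and $s_u\,v^*\cdot u\ge\theta>0$ for all of them. Start at $v=0$, and add $s_uu$ to $v$ whenever $s_u\,v\cdot u\le0$. Then the process stops after at most $\rho^2\|v^*\|^2/\theta^2$ additions.

**Definition 6 (Constraint Margin)** Weights $w$ are *normalized* if $\sum_i\|w_i\|=1$. They have *margin $\gamma$* on $(x,y)$ if $(w_i-w_j)\cdot x\ge\gamma$ for all $(i,j)\in y$.

**Theorem 7.** *Let $R,\gamma>0$, $C\ge1$ and $0<\delta<1$, and put $M=\lfloor12R^2/\gamma^2\rfloor+3$. Suppose that all examples satisfy $\|x\|\le R$ and $|y|\le C$. With probability at least $1-\delta$, every $h$ given by normalized weights with margin $\gamma$ on all of $P$ satisfies*
$$\mathrm{err}(h)\le\frac{M\log_2(2mC+1)+\log_2(1/\delta)}m.$$

*Proof.* Call $A\subseteq[m]$ *separable* if some normalized $w$ errs on the examples indexed by $A$ and has margin $\gamma$ on all the others. We first count separable sets.

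For $(i,j)\in y_t$, let $u_{tij}\in\mathbb{R}^{kd+1}$ have $x_t$ in block $i$, $-x_t$ in block $j$, $R$ in the last coordinate, and zeros elsewhere. Then $\|u_{tij}\|^2\le3R^2$. Given a separable $A$ with witness $w$, give the sign $+1$ to all $u_{tij}$ with $t\notin A$. For each $t\in A$, give the sign $-1$ to the vector of one violated constraint.

Novikoff's theorem applies to the signed vectors with $v^*=(w,-\gamma/(2R))$ and $\theta=\gamma/2$. It yields a sum $v$ of at most $M$ vectors $\pm u_{tij}$ that strictly separates the two signs. This $v$ determines $A$, since $t\in A$ exactly when $v\cdot u_{tij}<0$ for some $(i,j)\in y_t$. So at most $(2mC+1)^M$ sets are separable.

Now let $T'=\sum_{A\subseteq[m]}\Pr[A\text{ is separable}\mid(z_t)_{t\notin A}]$, so that $\mathbf E[T']\le(2mC+1)^M$. If $h$ is as in the statement and $p=\mathrm{err}(h)$, then, as in Lemma 2,
$$T'\ge\sum_{A\subseteq[m]}p^{|A|}=(1+p)^m\ge2^{pm}.$$
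Markov's inequality completes the proof. $\square$

**Observation 8** The logarithms in [HRZ02, Theorem 18] depend on the unit of length, so we compare at $R=1$, where no constraint has margin above $1$. For $m>256/\gamma^2$, that theorem gives the bound
$$\frac{2C}m\Big(\frac{256}{\gamma^2}\log\frac{em\gamma}{32}\log\frac{32m}{\gamma^2}+\log\frac4\delta\Big).$$
Theorem 7 implies it for $\gamma\le1$, because then $M\le15/\gamma^2$, $\log(em\gamma/32)\ge1$ and $\log_2(2mC+1)\le2C\log(32m/\gamma^2)$.

## 4 Conclusions

The distribution independent bounds for constraint classification rest on two elementary facts. The rankings of a sample are determined by at most $(k-1)d$ comparisons, and the products $\prod_t(1+\mathrm{err}(h)-\ell_t(h))$ are all bounded by one random variable whose mean is the expected number of error sets. The second fact does not use linearity. Subject to measurability, it applies to any hypothesis class and zero-one loss for which the error sets can be counted.
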